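# A smoothed lower bound for gradient descent on smooth semidefinite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the Burer–Monteiro factorization $X=YY^*$ of a semidefinite program (SDP) of size $n$ whose $m$ equality constraints regularly define a compact manifold. Pumir, Jelassi and Boumal proved that, after a small Gaussian perturbation of the cost, approximate second-order stationary points are nearly optimal once $Y$ has $\tilde\Omega(\sqrt m)$ columns. Noise added to the *iterates* is known to let gradient descent find such points without Hessians. We ask whether the noise already present in the *cost* does the same, and we show that it does not. We construct smooth SDPs with polynomially bounded condition numbers on which randomly initialized Riemannian gradient descent needs $n^{\Omega(\sqrt m)}$ iterations to reach an inverse-polynomial optimality gap. The bound holds over the reals and the complex numbers, and even when $Y$ is square. It survives every perturbation of the cost up to an inverse-polynomial norm, including perturbations that change at each iteration. On the same instances, adding steps along negative curvature gives a polynomial iteration count.

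## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Given self-adjoint matrices $C,A_1,\dots,A_m$ of size $n$ over $\mathbb K$ and a vector $b\in\mathbb R^m$, write $\mathcal A(X)_i=\langle A_i,X\rangle$. The problem of interest is

$$\min_X\ \langle C,X\rangle\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0. \tag{SDP}$$

The method of Burer and Monteiro [2003] substitutes $X=YY^*$ and runs a local algorithm on

$$\min_{Y\in\mathcal M}\ g(Y)=\langle C,YY^*\rangle,\qquad \mathcal M=\{Y\in\mathbb K^{n\times k}:\mathcal A(YY^*)=b\}. \tag{P}$$

Suppose the constraints regularly define a compact manifold. For $k$ of order $\sqrt m$ and almost every $C$, all second-order stationary points of (P) are then optimal [Boumal et al., 2016]. Pumir et al. [2018] made this quantitative: if a small Gaussian matrix $W$ is added to $C$, then with high probability every *approximate* second-order stationary point is approximately optimal. To compute such a point, they use a trust-region method, which relies on the Hessian.

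There are reasons to hope that gradients suffice. Gradient descent avoids strict saddles from almost every start [Lee et al., 2019], and it escapes them in polynomial time if the iterates are occasionally perturbed [Jin et al., 2017, Criscitiello and Boumal, 2019, Sun et al., 2019]. In the smoothed model, every gradient already contains a random term coming from $W$. Moreover, (P) is a convex problem in disguise. So, *does gradient descent on (P) have polynomial smoothed complexity?*

### Contributions

We answer this question in the negative. Our instances satisfy compactness and the first of the two alternative regularity conditions of Pumir et al. [2018].

**Assumption 1 (Compact smooth SDP).** The feasible set of (SDP) is non-empty and compact. For every $k$ and every $Y\in\mathcal M$, the matrices $A_1Y,\dots,A_mY$ are linearly independent over $\mathbb R$.

**Theorem 1.1 (Informal).** *There are SDPs satisfying Assumption 1, with condition numbers polynomial in $n$, on which gradient descent from a random start keeps an inverse-polynomial optimality gap for $n^{\Omega(\sqrt m)}$ iterations. This remains true under arbitrary cost perturbations up to an inverse-polynomial norm, and for all ranks from order $\sqrt m$ up to $n$.*

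Theorem 3.1 is the formal statement. It allows $m$ of order $n^2$, where the bound reads $n^{\Omega(n)}$. Two arguments combine to prove it.

1. *Dynamic argument* (Lemma 2.1). A gradient step multiplies $Y$ on the left by a matrix, whatever the cost. The singular values of $Y$ therefore grow and decay at rates controlled by the eigenvalues of the dual matrix $S(Y)$. A perturbation of the cost changes these rates only slightly.
2. *Static argument* (Lemma 4.2). In our instance, at the nearly stationary points that the method can visit, the negative eigenvalues of $S(Y)$ are tiny. The number of small eigenvalues exceeds the numerical rank of $Y$ by at most six.

The method must raise the numerical rank many times. While it waits for one singular value to grow, those it will need later decay much faster. The elapsed time is thus multiplied by a large factor every six ranks.

### Related work

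Smoothed analysis of (P) began with Bhojanapalli et al. [2018], for a penalized formulation. Cifuentes and Moitra [2022] obtained polynomial-time guarantees close to the rank $\sqrt{2m}$. Both works, like Pumir et al. [2018], use second-order conditions.

The main negative results for (P) concern spurious points. These can persist under perturbation when $k$ is below roughly $\sqrt{2m}$ [Waldspurger and Waters, 2020]. For exceptional costs they exist at $k=n/2$ [O'Carroll et al., 2022]. Our bound applies where spurious points are excluded, with polynomial tolerances.

The closest earlier result is due to Du et al. [2017]. They build a spline function on which randomly initialized gradient descent visits a sequence of strict saddles with geometrically growing delays. We borrow the idea of such a sequence. Their function does not arise from factorizing a convex problem, and their analysis has no perturbation. To our knowledge, Theorem 3.1 is the first superpolynomial smoothed lower bound for gradient descent in the regime where the landscape of (P) is benign.

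Other work on factorized problems shows polynomial slowdowns caused by overparameterization [Xiong et al., 2024], or studies growth and error bounds [Ding, 2026]. Trajectories that gain one rank at a time are familiar from small initializations [Li et al., 2021]. For diagonal data, the gradient flow is a mirror flow and inherits convex rates; see Li et al. [2022] for this correspondence. Bounding volumes by partial sums of eigenvalues is a classical technique in dynamical systems [Temam, 1997].

### Notation

We write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$, with $\|\cdot\|$ the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order, and singular values $\sigma_1\ge\sigma_2\ge\cdots$ in decreasing order. We set $\operatorname{vol}_p(Y)=\sigma_1(Y)\cdots\sigma_p(Y)$. The real span of $A_1,\dots,A_m$ is $\mathcal L$.

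## 2 Geometric framework and gradient steps

Under Assumption 1, $\mathcal M$ is a compact submanifold of $\mathbb K^{n\times k}$. Its normal space at $Y$ is $\{MY:M\in\mathcal L\}$. Let $R$ and $K$ be the smallest constants such that

$$\|Y\|^2\le R,\qquad \|M\|^2\le K\|MY\|^2\qquad\text{for all }k,\ Y\in\mathcal M,\ M\in\mathcal L. \tag{1}$$

These are the two condition numbers of Pumir et al. [2018]. Indeed, with $G_{ij}=\langle A_iY,A_jY\rangle$, the second inequality says that $\|\mathcal A^*G^{-1}\mathcal A\|_{\rm op}\le K$.

For a cost matrix $C'$, let $S'=S(Y;C')$ be the unique element of $C'+\mathcal L$ such that $S'Y$ is tangent to $\mathcal M$ at $Y$. The Riemannian gradient of that cost is $2S'Y$, and its Riemannian Hessian is the form $2\langle\dot Y,S'\dot Y\rangle$ on tangent vectors. The matrix $S'$ is linear in $C'$. Since $S'Y$ is the tangent component of $C'Y$,

$$\|S'Y\|\le\|C'Y\|,\qquad \|S'-C'\|\le\sqrt K\,\|C'Y\|. \tag{2}$$

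We abbreviate $S(Y)=S(Y;C)$.

**Definition 2.1 (Admissible step).** A gradient step of size $h>0$ for the cost $C'$ moves from $Y\in\mathcal M$ to a point $Y^+\in\mathcal M$ nearest to $Y-2hS'Y$. It is *admissible* if

$$4h\cdot\max\big\{1,\ \|S'\|_{\rm op},\ \sqrt K\,\|S'Y\|\big\}\le1.$$

This is the usual requirement that the step be short relative to the Hessian and to the curvature of $\mathcal M$. By (2), it holds at every point if $4h\max\{1,(1+\sqrt{KR})\|C'\|_{\rm op}\}\le1$.

**Definition 2.2 (Gaussian start).** A *Gaussian start* is a point of $\mathcal M$ nearest to a matrix $\Omega\in\mathbb K^{n\times k}$ with independent standard Gaussian entries.

For Max-Cut and PhaseCut, this is the standard initialization by independent random unit rows.

The next lemma holds for every SDP satisfying Assumption 1. It is proved in Appendix A.

**Lemma 2.1.** *Consider an admissible step, and let $\gamma=\|S'Y\|$. Then*

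$$\|Y^+-Y\|\le4h\gamma,\qquad \langle C',Y^+(Y^+)^*-YY^*\rangle\le-h\gamma^2/4.$$

*Moreover, for every $p\le\min(n,k)$,*

$$\operatorname{vol}_p(Y^+)\le\operatorname{vol}_p(Y)\,\exp\Big(-2h\sum_{i\le p}\lambda_i(S')+4hp\sqrt K\gamma\Big). \tag{3}$$

## 3 Gradient descent and smoothed analysis

Here is the main result. Its proof is in Appendix E.

**Theorem 3.1.** *There is a universal constant $c$ such that the following holds over both fields. For all integers $N\ge200$ and $n\ge3N+4$, there is an instance of (SDP) of size $n$ satisfying Assumption 1, with*

$$m\le6N^2,\qquad \|C\|_{\rm op}=1,\qquad K\le n^{2c},\qquad R\le n^{9c},$$

*which has a solution of rank at most $2N$ and the following property.*

*Let $2N\le k\le n^2$. With probability at least $1-8e^{-k/800}$ over a Gaussian start $Y_0$, the statement below holds simultaneously for all self-adjoint matrices $W,W_0,W_1,\dots$ of operator norm at most $n^{-10c}$.*

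*If each $Y_{t+1}$ is obtained from $Y_t$ by an admissible step of size $h_t$ for the cost $C+W_t$, then*

$$h_0+\dots+h_{t-1}\le n^N\quad\Longrightarrow\quad\langle C+W,Y_tY_t^*\rangle-f^\star_W\ \ge\ n^{-c},$$

*where $f_W^\star$ is the optimal value of (SDP) with cost $C+W$. In particular, the gap is at least $n^{-c}$ for all $t\le n^N$.*

Taking $W_t=W$ Gaussian gives the smoothed model. The perturbations may also be redrawn at each step, or chosen with full knowledge of the iterates in order to help the method. Because the bound is on the sum of the step sizes, it passes to the gradient flow of a fixed cost as the steps tend to zero.

Randomness is used only to ensure two explicit inequalities at $Y_0$, given in (7) below. The conclusion holds from every start that satisfies them, for every $k\ge2N$.

The following corollary compares first- and second-order methods when $m$ is of order $n$ and $k$ can be far below $n$. It is proved in Appendix F.

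**Corollary 3.1.** *There is a universal constant $c'$ such that the following holds. Take $n=N^2$ in Theorem 3.1 and $c'\sqrt{n\log n}\le k\le n$. Perturb $C$ by a Gaussian Wigner matrix whose entries have standard deviation $\sigma_W=n^{-10c-1}$. With probability $1-e^{-\Omega(\sqrt n)}$, both statements below hold for the perturbed problem.*

1. *From a Gaussian start, admissible gradient steps need more than $n^{\sqrt n}$ iterations to bring the gap below $n^{-c}$.*
2. *From any start, gradient steps together with steps along negative curvature bring the gap below $n^{-c}$ in $n^{O(1)}$ iterations.*

## 4 The instance

### Parameters

Set

$$\theta=n^{-c/25},\qquad \varepsilon=\theta^{12},\qquad \mu=\theta^{-110},\qquad \beta=\theta^8n^{-9},\qquad \alpha=\beta n^{-102}.$$

The symbol $O^*(x)$ denotes a scalar or matrix of norm at most $n^{c_1}x$, where $c_1$ is an absolute constant that does not depend on $c$. Only finitely many such estimates occur. We take $c$ large enough that $n^{c_1}\theta\le n^{-200}$ in all of them.

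### Construction

Split the rows of $Y$ into seven blocks, scaled as follows:

$$Y=\big(\varepsilon V;\ \varepsilon U;\ \varepsilon E;\ \varepsilon w;\ Z;\ \mu u;\ \mu u'\big). \tag{4}$$

The blocks $V$ and $Z$ have $N$ rows each, and $U$ has $N+1$ rows. Each of $w,u,u'$ is a single row. The remaining rows, if any, form $E$. We call the first four blocks *light*.

Let $Q=ZZ^*$, with diagonal entries $q_1,\dots,q_N$. Set $q_0=\|u\|^2$ and $q_{N+1}=0$, and define

$$\rho_l=q_l-q_{l+1}-(N+1-l)\quad(0\le l\le N),\qquad \phi_l=q_{l-1}-\frac{q_0}{l}+\frac{l-1}2\quad(1\le l\le N).$$

Let $B=\theta^4\operatorname{diag}(\phi_1,\dots,\phi_N)$. Let $\Xi$ be the matrix with rows $0,\dots,N$ and columns $1,\dots,N$ given by

$$\Xi_{il}=Q_{il}\ \ (i\ge1,\ i\ne l),\qquad \Xi_{ll}=\rho_l/\sqrt2,\qquad \Xi_{01}=\rho_0/\sqrt2,\qquad \Xi_{0l}=0\ \ (l\ge2).$$

Both $B$ and $\Xi$ are affine in $(q_0,Q)$, and hence in $X=YY^*$. With $q^\star=\binom{N+2}2$, the constraints are

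$$\begin{gathered}VV^*=I,\qquad ZV^*=B,\qquad UV^*=\Xi,\\ \|U\|^2+\|E\|^2+\|w\|^2=n^8,\qquad \|u\|^2+\|u'\|^2=q^\star.\end{gathered} \tag{5}$$

These are at most $6N^2$ real affine equations in $X$. The cost $C$ is the coordinate projector onto the rows of $U$ and $E$. Thus $g=\varepsilon^2\bar g$, where on $\mathcal M$

$$\bar g=\|U\|^2+\|E\|^2=\|\Xi\|^2+\|U-\Xi V\|^2+\|E\|^2. \tag{6}$$

Feasibility gives $\|\Xi\|\le n^4$. Hence $Q$, the numbers $\phi_l$ and the blocks $V,U,E,w,Z,u,u'$ are all $O^*(1)$, and $B=O^*(\theta^4)$.

Feasible points are easy to write down when $k\ge2N$. Choose $(u,u')$ satisfying the last constraint, and a diagonal $Q\succeq I$ with $\|\Xi\|\le n^4$. Take $V,V'\in\mathbb K^{N\times k}$ with jointly orthonormal rows. Then set

$$Z=BV+(Q-B^2)^{1/2}V',\qquad U=\Xi V,\qquad E=0,$$

and give $w$ the remaining norm. The choice $q_0=q^\star$ and $Q=Q^\star:=\operatorname{diag}\big(\binom{N+2-l}2\big)_{l=1}^N$ makes $\Xi=0$. So the optimal value is $0$, attained at rank at most $2N$.

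### How the instance works

This subsection is informal and is not used in the proofs. By (6), the task is to minimize the convex quadratic $\|\Xi\|^2$. Its gradient with respect to $Q$ is

$$F=2Q-D,\qquad D=\operatorname{diag}(q_{l-1}+q_{l+1}-1)_{l=1}^N.$$

Think of $q_1,\dots,q_N$ as the heights of the links of a chain that is lifted off the floor by its end $q_0$. At a stationary point, $Q$ is essentially diagonal and the first $j$ links are lifted. Each lifted link occupies its own dimension in the row space of $Y$. The diagonal of $F$ is $0$ on these links, may be negative on link $j+1$, and is $1$ on the later links.

Because the rows of $V$ are light, the relevant part of $S(Y)$ is $BFB$ rather than $F$. The numbers $\phi_l$ are chosen so that $\phi_{j+1}$ vanishes at this stationary point. Thus $BFB$ keeps the positive entries of $F$ and loses the negative one.

Finally, the large scale $\mu$ makes $q_0$ move slowly. This creates a first delay, which the later stages amplify.

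### Properties

Lemmas 4.1 and 4.2 are proved in Appendix C, using Appendix B. Lemma 4.3 is proved in Appendix D.

**Lemma 4.1.** *The instance satisfies Assumption 1, with $K\le\theta^{-50}$ and $R\le\theta^{-222}$.*

**Lemma 4.2.** *Let $Y\in\mathcal M$ satisfy $\|w\|\ge1$ and $\|S(Y)Y\|\le\theta^{36}$. Then $\bar g(Y)\le2n^4$, and there is an integer $r$ such that*

$$\sigma_r(Y)\ge\varepsilon/3,\qquad \lambda_1(S(Y))\ge-\alpha,\qquad \lambda_{r+7}(S(Y))\ge\beta.$$

*If also $q_0\le\frac23q^\star$, then this integer satisfies $r\le1.9N$.*

**Lemma 4.3.** *Let $2N\le k\le n^2$. With probability at least $1-8e^{-k/800}$, a Gaussian start satisfies*

$$q_0\le0.6\,q^\star\qquad\text{and}\qquad\|w\|\ge1. \tag{7}$$

## 5 Conclusion

Perturbing the cost of a smooth SDP gives its factorization a benign landscape, but it does not make gradient descent efficient. Noise in the cost acts multiplicatively on $Y$, so it cannot quickly restore a singular value that has become exponentially small. Additive noise and negative-curvature steps are not subject to this restriction.

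The constant $c$ is large and we have not optimized it. The theorem does not cover momentum or long steps, and we prove no matching upper bound. We also leave open whether the same delay can occur under the diagonal constraints of Max-Cut and PhaseCut.

## A Proof of Lemma 2.1

Let $\Delta=Y^+-Y$. The residual of a nearest-point projection is normal at $Y^+$. Hence there is $M\in\mathcal L$ with

$$(I-2hS')Y-Y^+=MY^+. \tag{8}$$

Since $Y$ is itself feasible, this residual has norm at most $2h\gamma$. It follows that

$$\|\Delta\|\le4h\gamma,\qquad \|M\|\le2h\sqrt K\gamma\le\tfrac12,\qquad \|\Delta\|^2+4h\langle S'Y,\Delta\rangle\le0.$$

Rewrite (8) as $2hS'Y=-\Delta-M\Delta-MY$ and project onto the tangent space at $Y$. This gives $2h\gamma\le\frac32\|\Delta\|$, so $\|\Delta\|\ge h\gamma$.

Both points are feasible and $S'-C'\in\mathcal L$. The change in cost therefore equals

$$2\langle S'Y,\Delta\rangle+\langle\Delta,S'\Delta\rangle\le-\frac{\|\Delta\|^2}{2h}+\frac{\|\Delta\|^2}{4h}\le-\frac{h\gamma^2}4.$$

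By (8), $Y^+=(I+M)^{-1}(I-2hS')Y$. The function $\operatorname{vol}_p$ is submultiplicative, being the operator norm of the $p$th exterior power. We have $\|(I+M)^{-1}\|_{\rm op}\le e^{2\|M\|}$. Since $I-2hS'\succ0$, we also have

$$\operatorname{vol}_p(I-2hS')=\prod_{i\le p}\big(1-2h\lambda_i(S')\big)\le\exp\Big(-2h\sum_{i\le p}\lambda_i(S')\Big).$$

These bounds give (3). ∎

## B Nearly stationary configurations of the chain

**Lemma B.1.** *Let $Y\in\mathcal M$ and $0\le j\le N$. If the leading $j\times j$ block of $Q$ is at least $\frac14I$, then $\sigma_{N+j}(Y)\ge\varepsilon/3$.*

*Proof.* By (5), the Gram matrix of the rows of $V$ and the first $j$ rows of $Z$ is at least $(\frac14-\|B\|_{\rm op})I\succeq\frac19I$. Each of these rows appears in $Y$ with a scale factor of at least $\varepsilon$. ∎

**Lemma B.2.** *Let $Y\in\mathcal M$ satisfy $\|FQ\|\le\theta^4$. Let $j$ be the largest index in $\{1,\dots,N\}$ with $q_j\ge\theta^2$, or $j=0$ if there is none. Then:*

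1. *$q_0\ge(1-\theta^2)j(j+1)/2$ and $\sigma_{N+j-1}(Y)\ge\varepsilon/3$;*
2. *$|\phi_l|\ge1/5$ for all but at most one of the indices $l\ge j+2$;*
3. *$BFB=\theta^8\operatorname{diag}\big(\phi_l^2\,\mathbf 1_{l\ge j+2}\big)+O^*(\theta^9)$.*

*Proof.* The diagonal of $FQ$ and the identity $FQ-QF=QD-DQ$ give

$$\Big|q_lF_{ll}+2\sum_{i\ne l}|Q_{il}|^2\Big|\le\theta^4,\qquad |Q_{il}|\,|D_{ii}-D_{ll}|\le2\theta^4. \tag{9}$$

Let $d_l=q_l-q_{l+1}$, so that $F_{ll}=1+d_l-d_{l-1}$.

*Part 1.* For $j=0$, use Lemma B.1. Suppose $j\ge1$. Whenever $l\ge1$ and $q_l\ge\theta^2$, (9) gives $F_{ll}\le\theta^2$, that is,

$$d_{l-1}\ge d_l+1-\theta^2.$$

Since $d_j>0$, downward induction yields $q_l\ge\theta^2$ and $d_l\ge(1-\theta^2)(j-l)$ for $0\le l\le j$. Summing proves the bound on $q_0$, and shows that $q_l\ge\frac12$ for $l<j$.

For $1\le l<j$, we have $D_{ll}-D_{l+1,l+1}=d_{l-1}+d_{l+1}\ge1$. By (9),

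$$|Q_{il}|\le2\theta^4\qquad\text{for distinct }i,l\le j. \tag{10}$$

The leading block of $Q$ of size $j-1$ is therefore at least $\frac14I$, and Lemma B.1 applies.

*Part 2.* For $l\ge j+2$, the number $\phi_l$ is within $\theta^2$ of $(l-1)/2-q_0/l$. The latter increases by at least $\frac12$ when $l$ increases by one. So it lies in $(-\frac14,\frac14)$ for at most one $l$.

*Part 3.* For $i>j$, positive semidefiniteness gives $|Q_{il}|^2\le\theta^2q_l$. Together with (10), this shows that the off-diagonal part of $F$ is $O^*(\theta)$. Inserting the same bounds in (9) gives

$$|F_{ll}|\le\theta^2+8N\theta^6+2N\theta^2\qquad(1\le l\le j).$$

For $l\ge j+2$, the definition of $F$ gives $|F_{ll}-1|\le2\theta^2$.

It remains to treat the index $j+1$, when $j<N$. The bound on $F_{ll}$ for $l\le j$ implies

$$d_l=q_j+(j-l)+O^*(\theta^2)\qquad(0\le l\le j).$$

Summing, $q_0=(j+1)q_j+j(j+1)/2+O^*(\theta^2)$. This says that $\phi_{j+1}=O^*(\theta^2)$. Since $F$ and all the $\phi_l$ are $O^*(1)$, part 3 follows. ∎

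## C Proof of Lemmas 4.1 and 4.2

Both proofs start from the same computation. Let $\chi\in\{0,1\}$ and $S\in\chi C+\mathcal L$. Denote the multipliers of the five constraints (5) by $\varepsilon^2$ times

$$\Lambda=\Lambda^*,\qquad -2\Theta,\qquad -2\Gamma,\qquad a-\chi,\qquad \nu.$$

For any matrix $Y$ split as in (4), feasible or not,

$$\begin{aligned}\varepsilon^{-2}\langle S,YY^*\rangle={}&a(\|U\|^2+\|E\|^2)+(a-\chi)\|w\|^2+\langle\Lambda,VV^*\rangle-2\langle\Gamma,UV^*\rangle\\&-2\langle\Theta,ZV^*\rangle+\langle H,ZZ^*\rangle+(\nu+H_0)\|u\|^2+\nu\|u'\|^2.\end{aligned} \tag{11}$$

Here $(H_0,H)$ is the gradient of the affine function $(q_0,Q)\mapsto2\langle\Gamma,\Xi\rangle+2\langle\Theta,B\rangle$.

The first line of (11) is the quadratic form of $S$ on the light coordinates. Up to adjoints, the other nonzero blocks of $S$ are

$$-\varepsilon\Theta,\qquad \varepsilon^2H,\qquad \varepsilon^2\mu^{-2}(\nu+H_0),\qquad \varepsilon^2\mu^{-2}\nu. \tag{12}$$

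Now fix $Y\in\mathcal M$ and let $s=\|SY\|/\varepsilon^2$. Differentiating (11) shows that each of

$$aU-\Gamma V,\qquad aE,\qquad (a-\chi)w,\qquad HZ-\Theta V,\qquad \Lambda V-\Gamma^*U-\Theta^*Z \tag{13}$$

has norm at most $s$. It also shows that $(\nu+H_0)u$ and $\nu u'$ have norm at most $\mu s$. One of $u,u'$ has norm at least $1$, so

$$|\nu|\le|H_0|+\mu s. \tag{14}$$

Multiply the first, fourth and fifth expressions in (13) by $V^*$ and use (5):

$$\Gamma=a\Xi+O^*(s),\qquad \Theta=HB+O^*(s),\qquad \Lambda=\Gamma^*\Xi+\Theta^*B+O^*(s). \tag{15}$$

By the definition of $H$, this gives

$$H=aF+O^*\big(s+\theta^4\|\Theta\|\big)=aF+O^*\big(s+\theta^8\|H\|\big).$$

Absorbing the last term, we obtain

$$H=aF+O^*(s+\theta^8|a|),\qquad H_0=O^*(s+|a|). \tag{16}$$

Multiplying the fourth expression in (13) by $Z^*$ gives $HQ=\Theta B+O^*(s)$. Therefore

$$aFQ=O^*(s+\theta^8|a|). \tag{17}$$

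Let $\Xi_0$ be the value of $\Xi$ at $Q=0$ and the same $q_0$. Then $\|\Xi_0\|\le n^2$, and

$$\operatorname{Tr}(FQ)=2\langle\Xi,\Xi-\Xi_0\rangle\ge\|\Xi\|^2-n^4.$$

By (13) and (15), both $a(U-\Xi V)$ and $aE$ are $O^*(s)$. Combining these facts with (6) and (17) yields

$$|a|\,(\bar g-n^4)\le O^*(s+\theta^8|a|).$$

Together with the third expression in (13), this proves

$$\bar g\ge2n^4\ \Longrightarrow\ a=O^*(s),\qquad\qquad \|w\|\ge1\ \Longrightarrow\ |a-\chi|\le s. \tag{18}$$

**Proof of Lemma 4.1.** The feasible set is non-empty, and $\|Y\|^2=O^*(\mu^2)$ on $\mathcal M$. This gives compactness and $R\le\theta^{-222}$.

Take $\chi=0$. Since $\bar g+\|w\|^2=n^8$, one of the two cases of (18) applies, so $a=O^*(s)$. By (14)–(16), each of $\Gamma,\Theta,\Lambda,H,H_0$ and $\nu/\mu$ is $O^*(s)$.

In particular, $SY=0$ forces all multipliers to vanish, which is the required linear independence. By (11) and (12), $\|S\|=O^*(s)$. Hence $K=O^*(\varepsilon^{-4})\le\theta^{-50}$. ∎

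**Proof of Lemma 4.2.** Take $\chi=1$ and $S=S(Y)$, so that $s\le\theta^{12}$. The second implication in (18) gives $|a-1|\le\theta^{12}$. The first then forces $\bar g<2n^4$.

By (17), $FQ=O^*(\theta^8)$, so Lemma B.2 applies. Let $j$ be the index it provides. Equations (15) and (16) give

$$\Gamma=\Xi+O^*(\theta^{12}),\qquad \Lambda=\Xi^*\Xi+BFB+O^*(\theta^{12}).$$

The blocks (12) are $O^*(\theta^{12})$ as well. By part 3 of Lemma B.2, we conclude that $S=S_++O^*(\theta^9)$, where

$$x^*S_+x=\|x_U-\Xi x_V\|^2+\|x_E\|^2+\theta^8\sum_{l\ge j+2}\phi_l^2\,|x_{V,l}|^2.$$

Here $x_V,x_U,x_E$ are the unscaled subvectors of $x\in\mathbb K^n$ in the corresponding rows. Thus $\|S-S_+\|_{\rm op}\le\alpha$. Since $S_+\succeq0$, we get $\lambda_1(S)\ge-\alpha$.

Let $J=\{l\ge j+2:|\phi_l|\ge1/5\}$, so that $|J|\ge N-j-2$. Consider the vectors supported on the rows of $U$, the rows of $E$, and the rows of $V$ indexed by $J$. They form a subspace of codimension at most $N+j+5$. On this subspace,

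$$\|x\|^2\le2\|x_U-\Xi x_V\|^2+\|x_E\|^2+(2n^8+1)\|x_V\|^2\le75\,n^8\theta^{-8}\,x^*S_+x.$$

By the Courant–Fischer theorem,

$$\lambda_{N+j+6}(S)\ge\frac{\theta^8}{75n^8}-\alpha\ge\beta.$$

Set $r=N+j-1$. Part 1 of Lemma B.2 gives $\sigma_r(Y)\ge\varepsilon/3$. If $q_0\le\frac23q^\star$, it also gives $(1-\theta^2)j^2\le\frac23(N+2)^2$. Then $j\le0.9N$, and so $r\le1.9N$. ∎

## D Proof of Lemma 4.3

Split $\Omega$ into blocks of rows as in (4), without scaling. We use the standard bound $\mathbb P\{|\chi_d^2/d-1|>0.1\}\le2e^{-d/800}$. With probability at least $1-8e^{-k/800}$, the rows $\Omega_u,\Omega_{u'},\Omega_w$ have squared norms in $[0.9k,1.1k]$, and $\|\Omega\|^2\le1.1nk$. Assume this event holds, and let $Y\in\mathcal M$ be nearest to $\Omega$.

Write $y=(u,u')$ and $z=(\Omega_u,\Omega_{u'})$. On $\mathcal M$, the squared distance to $\Omega$ equals

$$\mu^2q^\star-2\mu\langle y,z\rangle+O^*(1).$$

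By the construction in Section 4 with $Q=I$, every $y$ of norm $\sqrt{q^\star}$ occurs in some feasible point. Optimality therefore gives $y/\sqrt{q^\star}=z/\|z\|+O^*(\mu^{-1/2})$. Since $\|\Omega_u\|^2\le0.55\|z\|^2$, we obtain $q_0\le0.6q^\star$.

Next, compare $Y$ with a feasible point that has the same $y$ and has $Q=I$. The other rows of that point have total squared norm at most $n$. Thus $\|Z\|\le2\|\Omega\|+\sqrt n$, and $\|Q\|\le5n^3$. It follows that

$$\|\Xi\|\le\|\Xi_0\|+\sqrt2\,\|Q\|\le9n^3.$$

Finally, fix $V,Z,u,u'$. The triple $(U-\Xi V,E,w)$ is then free on a sphere of squared radius $n^8-\|\Xi\|^2\ge n^8/2$. This sphere lies in the linear space defined by $(U-\Xi V)V^*=0$. At the nearest point, the triple is a positive multiple of the projection of $(\Omega_U,\Omega_E,\Omega_w)$ onto that space. Hence

$$\|w\|^2\ge\frac{n^8}2\cdot\frac{0.9k}{1.1nk}\ge1.\qquad∎$$

## E Proof of Theorem 3.1

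Section 4 and Lemma 4.1 give the stated properties of the instance. By Lemma 4.3, we may assume that $Y_0$ satisfies (7). The rest of the proof is deterministic. Write

$$\tau_t=\sum_{i<t}h_i,\qquad S_t=S(Y_t),\qquad S_t'=S(Y_t;C+W_t),\qquad \gamma_t=\|S_t'Y_t\|.$$

We have $\|W_t\|_{\rm op}\le\theta^{250}$ and $\|CY_t\|\le\varepsilon n^4$. By (2) and Lemma 4.1,

$$\begin{gathered}\|S_t'-S_t\|_{\rm op}\le\theta^{60},\qquad \|(S_t'-S_t)Y_t\|\le\|W_t\|_{\rm op}\sqrt R\le\theta^{60},\\ \gamma_t\le1,\qquad \|S_t'\|_{\rm op}\le2+\theta^{-25}.\end{gathered} \tag{19}$$

Call step $t$ *slow* if $\gamma_t\le\theta^{37}$, and *fast* otherwise.

**Step 1: fast steps take little total time.** By Lemma 2.1,

$$g(Y_{t+1})-g(Y_t)\le-\frac{h_t\gamma_t^2}4+2\|W_t\|_{\rm op}\sqrt R\cdot4h_t\gamma_t\le h_t\Big(-\frac{\gamma_t^2}8+128\,\theta^{120}\Big). \tag{20}$$

Since $0\le g\le1$ on $\mathcal M$, summing gives

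$$\sum_{i<t,\ i\text{ fast}}h_i\le8\theta^{-74}\big(1+128\,\theta^{120}\tau_t\big). \tag{21}$$

**Step 2: Lemma 4.2 applies at every slow step.** At a slow step, (19) gives $\|S_tY_t\|\le\theta^{36}$. It remains to check that $\|w\|\ge1$, or equivalently $\bar g\le n^8-1$, at all times.

This holds initially, and we argue by induction. By (20), a fast step does not increase $\bar g$. A slow step starts from $\bar g\le2n^4$ by Lemma 4.2, and increases $\bar g$ by at most $1$ by (20).

For each slow step $t$, let $r_t$ be the integer from Lemma 4.2. Let $t_p$ be the first slow step with $r_t\ge p$, and set $T_p=\tau_{t_p}$. If there is no such step, set $t_p=T_p=\infty$.

**Step 3: the initial delay.** Lemma 2.1 and (19) give $\|Y_t-Y_0\|\le4\tau_t$. As long as $\tau_t\le\mu$, the row $u$ has therefore moved by at most $4$. Since $q^\star\ge20000$, we then have

$$\|u\|\le\sqrt{0.6q^\star}+4\le\sqrt{2q^\star/3}.$$

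Using the last assertion of Lemma 4.2, we conclude that

$$\tau_t\le\mu\ \Longrightarrow\ q_0\le\tfrac23q^\star,\qquad\qquad T_p>\mu\quad\text{for }p>1.9N. \tag{22}$$

**Step 4: each delay is amplified.** Let $1.9N<p\le2N-6$. We claim that

$$\tau_t\ge\mu\ \text{ and }\ \sigma_{p+6}(Y_t)\ge\varepsilon/3\quad\Longrightarrow\quad\tau_t\ge n^{100}\,T_p. \tag{23}$$

By (3), step $i$ multiplies $\operatorname{vol}_{p+6}$ by at most $e^{h_i\kappa_i}$, where

$$\kappa_i=-2\sum_{l\le p+6}\lambda_l(S_i')+4n\sqrt K\gamma_i.$$

Lemma 4.2 and (19) bound these rates as follows.

- At every slow step, $\lambda_1(S_i)\ge-\alpha$ and $\sqrt K\gamma_i\le\theta^{12}$. Hence $\kappa_i\le4n\alpha$.
- At a slow step $i<t_p$, we also have $r_i+7\le p+6$, so $\lambda_{p+6}(S_i)\ge\beta$. Hence $\kappa_i\le4n\alpha-2\beta$.
- At a fast step, $\kappa_i\le2n(2+\theta^{-25})+4n\theta^{-25}\le\theta^{-26}-2\beta$.

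Summing and using (21),

$$\sum_{i<t}h_i\kappa_i\le5n\alpha\tau_t-2\beta\min(\tau_t,T_p)+8\theta^{-100}.$$

Under the hypotheses of (23), $\operatorname{vol}_{p+6}(Y_t)\ge(\varepsilon/3)^n$. On the other hand, $\operatorname{vol}_{p+6}(Y_0)\le\theta^{-111n}$. Therefore

$$2\beta\min(\tau_t,T_p)\le5n\alpha\tau_t+8\theta^{-100}+n\log(3\theta^{-123})\le5n\alpha\tau_t+\beta\mu.$$

By (22), the minimum on the left is at least $\mu$. It follows that

$$\min(\tau_t,T_p)\le\frac{5n\alpha}{\beta}\,\tau_t\le n^{-100}\tau_t.$$

The minimum must then be $T_p$, which proves (23).

**Step 5: conclusion.** Suppose that $g(Y_t)<\varepsilon^2n^{-2}$. By (6), $\|\Xi\|<1/n$. Since $q_l-\binom{N+2-l}2=\sum_{i\ge l}\rho_i$, we get

$$\|Q-Q^\star\|^2\le2N^2\|\Xi\|^2<\tfrac14,\qquad |q_0-q^\star|\le1.$$

Thus $Q\succeq\frac12I$, and Lemma B.1 gives $\sigma_{2N}(Y_t)\ge\varepsilon/3$. By (22), $\tau_t>\mu$.

Apply (23) at $t$ with $p=2N-6$. Then apply it at $t_{2N-6}$ with $p=2N-12$, and continue while $p>1.9N$. The hypotheses hold each time by Lemma 4.2 and (22). The number of applications is $\lceil N/60\rceil-1\ge N/100$. Hence

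$$\tau_t\ge n^N\mu>n^N.$$

Consequently, $\tau_t\le n^N$ implies $g(Y_t)\ge\theta^{24}n^{-2}$. The unperturbed optimal value is $0$, and $W$ changes the cost of any feasible point by at most $\|W\|_{\rm op}R\le\theta^{28}$. The gap for $C+W$ is therefore at least

$$\theta^{24}n^{-2}-2\theta^{28}\ge\theta^{25}=n^{-c}.\qquad∎$$

## F Proof of Corollary 3.1

Write $S'=S(Y;C+W)$. A point $Y\in\mathcal M$ is an $(\varepsilon_g,\varepsilon_H)$-second-order stationary point (SOSP) if $\|2S'Y\|\le\varepsilon_g$ and $\langle\xi,S'\xi\rangle\ge-\varepsilon_H$ for all unit tangent vectors $\xi$. In this appendix, $K$ and $R$ denote the upper bounds $n^{2c}$ and $n^{9c}$.

We use the following result of Pumir et al. [2018, Theorem 3.1 and Lemma 3.1]. There is a universal constant $c_0$ with this property. Let Assumption 1 hold, let $\delta\in(0,1)$, and set

$$L=\|C\|_{\rm op}+3\sigma_W\sqrt n,\qquad \zeta=\log\Big(1+\frac{6RKL\sqrt{c_0n}}{\sigma_W}\Big),\qquad \eta=\frac{c_0nK(2+KR)^2L}{9m\sigma_W^2\zeta}.$$

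Suppose $k\ge3\big[\log n+\sqrt{\log(1/\delta)}+\sqrt{m\zeta}\,\big]$. Then, with probability at least $1-\delta-e^{-n/2}$, we have $\|W\|_{\rm op}\le3\sigma_W\sqrt n$, and every $(\varepsilon_g,\varepsilon_H)$-SOSP has gap at most

$$(\varepsilon_H+\varepsilon_g^2\eta)R+\tfrac12\varepsilon_g\sqrt R. \tag{24}$$

Take $\delta=e^{-N}$. Since $m\le6n$ and $\zeta=O(\log n)$, the rank condition holds when $c'$ is large enough, and so does $k\ge2N$. Also $3\sigma_W\sqrt n\le n^{-10c}$. Part 1 now follows from Theorem 3.1.

For part 2, choose inverse-polynomial tolerances with $\varepsilon_g\le\varepsilon_H/(16\sqrt K)$ that make (24) smaller than $n^{-c}$. Let $\ell=2(1+\sqrt{KR})$, which bounds $\|S'\|_{\rm op}$. Suppose $Y$ is not an $(\varepsilon_g,\varepsilon_H)$-SOSP.

If $\|2S'Y\|>\varepsilon_g$, take a gradient step of size $1/(4\ell)$. By Lemma 2.1, the cost decreases by at least $\varepsilon_g^2/(64\ell)$.

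Otherwise, there is a unit tangent vector $\xi$ with $\langle\xi,S'\xi\rangle<-\varepsilon_H$ and $\langle S'Y,\xi\rangle\le0$. Set $d=\varepsilon_H/(48\ell\sqrt K)$, and move to a point $Y+\Delta\in\mathcal M$ nearest to $Y+d\xi$. As in Appendix A,

$$d\xi-\Delta=M(Y+\Delta),\qquad M\in\mathcal L,\qquad \|M\|\le d\sqrt K,\qquad \|\Delta\|\le2d.$$

The tangent component of $d\xi-\Delta$ at $Y$ thus has norm at most $2\sqrt Kd^2$. Write the normal component of $\Delta$ as $M'Y$, with $M'\in\mathcal L$. Feasibility of both points gives $2\|M'Y\|^2=-\langle\Delta,M'\Delta\rangle$. By (1), $\|M'Y\|\le2\sqrt Kd^2$.

Hence $\|\Delta-d\xi\|\le4\sqrt Kd^2$, and the cost changes by

$$2\langle S'Y,\Delta\rangle+\langle\Delta,S'\Delta\rangle\le4\varepsilon_g\sqrt Kd^2-\varepsilon_Hd^2+12\ell\sqrt Kd^3\le-\tfrac12\varepsilon_Hd^2.$$

In both cases the decrease is inverse-polynomial. The cost varies by at most $4R$ on $\mathcal M$, so an $(\varepsilon_g,\varepsilon_H)$-SOSP is reached within $n^{O(1)}$ steps. By (24), its gap is below $n^{-c}$. ∎
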